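\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title[Diffusion removes one dimension]{Diffusion removes one dimension: sampling and the Fourier ratio of arbitrary heat flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

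\begin{abstract}
We ask how long the heat flow $g_t$ of an arbitrary signal on $\Z_N^d$ can remain complex, as measured by the Fourier ratio $FR(g_t)=\|\widehat g_t\|_1/\|\widehat g_t\|_2$. No smoothness or non-degeneracy is assumed, so at any single time nothing can be said. We prove that for $d\ge2$ and $N^{-2}\le\tau\le1$ one has $FR(g_t)^2\lesssim N^{d-1}\tau^{-1/2}$ outside a set of times of measure $\tau$, and that this is sharp. For $d=1$ the sharp bound is $(\log(2+N^2\tau)/\tau)^{1/2}$.

We then determine the sampling budget. Let $d\ge2$ and let $N$ be a power of two. The least number of fixed sensors whose instantaneous readings determine every heat flow with relative error $\eps$, outside a set of times of measure $\tau$, is comparable to
$$
\min\Big\{N^d,\ N^{d-1}\sqrt{\log(1/\eps)/\tau}\Big\},
$$
with constants depending only on $d$. The proof combines a Gaussian localization of the spectrum near a moving sphere with a sampling scheme that uses the curvature of the sphere to avoid all logarithmic oversampling.
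\end{abstract}

\maketitle

\section{Introduction}

This paper determines how much diffusion simplifies a signal about which nothing is known. Iosevich, Iosevich, Palsson, and Yavicoli \cite{IIPY} proposed viewing PDE propagation as a preconditioner for sampling, and measured its effect by the Fourier ratio of \cite{A25,IPY}. They bound the Fourier ratio of a discretized heat snapshot $H_tf$, on sufficiently fine grids, by a multiple of $\|f\|_{C^2}/\|H_tf\|_{L^2}$. In \cite[Section 4.4]{IIPY} they interpret this as a sampling budget that decreases with time, within the regime covered by their bounds.

The denominator $\|H_tf\|_{L^2}$ is essential. The Fourier ratio and the relative error both ignore the size of a signal, and on a grid the heat flow is invertible. Every signal, however complex, is therefore the snapshot at time $t$ of some initial state. This suggests a different question. A heat flow can be complex at any time we choose, but \emph{for how long can it stay complex, and how many sensors follow every heat flow at most times?} We answer both questions up to constants. Diffusion lowers the number of degrees of freedom from $N^d$ to $N^{d-1}$, and in general no further.

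Previous results do not detect this effect. The estimates of \cite{IIPY,IPY}, and the sharper energy estimates of Alberti, Housholder, Iosevich, Miller, and Palsson \cite{AHIMP}, rest on concentration at low frequencies. For a snapshot with its energy at frequencies of size $N$, they give nothing beyond the trivial bound $FR^2\le N^d$. Dynamical sampling, as in \cite{AGH}, combines readings taken at many times, whereas we use one time only. Burstein, Iosevich, and Krause \cite{BIK} recover signals with $FR^2\le r$ from about $r\eps^{-2}$ random samples, times two logarithms. Even with our sharp Fourier ratio bound as input, this misses the true budget by those logarithms and by a power of $\eps$.

\subsection{Motivation: a moving sphere}

Under the heat flow, modes of different frequency compete, and the lower frequency eventually wins. If modes at radii $R$ and $R+w$ are comparable at some moment, they remain so only for a time of about $1/(Rw)$. The dominant radius can only decrease, so it crosses at most about $N/w$ shells of thickness $w$. When $R\approx N$, this suggests that the spectrum can be thicker than $w$ for a total time of only about $w^{-2}$. A shell of that thickness contains about $N^{d-1}w$ frequencies.

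Our rigorous version starts from the logarithmic convexity of $t\mapsto\|g_t\|$ and the monotonicity of the Dirichlet quotient. These are classical \cite{AN,BT}, and Foias and Saut \cite{FS} used the Dirichlet quotient to show that solutions select an eigenvalue as $t\to\infty$. Adding a maximal inequality in time gives Gaussian spectral tails at most finite times.

\subsection{Motivation: sampling an unknown shell}

The radius of the shell depends on the data, so one sensor set must serve all radii and must also distinguish them. For one known spectrum, sampling sets of proportional size exist by \cite{NOU}. For families of spectra this is the problem of universal discretization. Temlyakov \cite{T} solved it without loss for rectangles, while general methods \cite{DT,BIK} lose logarithms.

We sample on cosets of a subgroup, as in multicoset sampling \cite{VB}, which splits the problem into small aliasing classes. Each class lies near a circle, where a parallelogram argument in the spirit of Zygmund \cite{Z} gives a uniform $L^4$ bound. Tangential frequencies are damped by a normal difference, in analogy with boundary estimates for normal derivatives \cite{HT}. Within each class, a constant oversampling factor then preserves the $L^1$ norm.

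\subsection{Organization and main results}

Section \ref{sec:imaging} formulates the recovery problem and Section \ref{sec:notation} fixes notation. Section \ref{sec:main} states the localization theorem, the sharp Fourier ratio bound, and the sharp sensor count. Section \ref{sec:alg} discusses reconstruction, including noise. All proofs are in Section \ref{sec:proofs}.

\section{Imaging viewpoint: monitoring without a prior}\label{sec:imaging}

Sensors are installed on a set $X\subset\Z_N^d$ before the initial state is chosen. At time $t$ we see $g_t|_X$ and must reconstruct $g_t$ with relative error $\eps<1$. If failure is never allowed, then $X$ must be the whole grid, since otherwise some nonzero snapshot vanishes on $X$. We therefore allow a total outage time $\tau$. The outage may depend on the initial state, but its length may not. The only information available, beyond the readings, is that the field obeys the heat equation.

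\section{Notation and discrete Fourier transform}\label{sec:notation}

We identify $\Z_N^d$ with $G=(N^{-1}\Z/\Z)^d$ and put $e(s)=e^{2\pi is}$ and $Q_K=\Z^d\cap[-K/2,K/2)^d$. For $f:G\to{\mathbb C}$ write
$$
f(x)=\sum_{m\in Q_N}\widehat f(m)e(m\cdot x),\qquad
\|f\|^2=\frac1{N^d}\sum_{x\in G}|f(x)|^2=\sum_{m\in Q_N}|\widehat f(m)|^2 .
$$
This normalization differs from that of \cite{IIPY}, which affects neither relative errors nor $FR(f)=\|\widehat f\|_1/\|\widehat f\|_2$. All $L^s$ norms use the uniform probability measure on $G$. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ unless a subscript indicates otherwise.

\begin{definition}[Heat flow and spectral radius]
For $g:G\to\R$ and $t\in\R$, define $g_t$ by $\widehat g_t(m)=e^{-t|m|^2}\widehat g(m)$. If $g\neq0$, define $R(t)\in[0,\sqrt d\,N/2]$ by
$$
R(t)^2=\|g_t\|^{-2}\sum_{m\in Q_N}|m|^2|\widehat g_t(m)|^2 .
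$$
\end{definition}

For $t>0$, the function $g_t$ is the discretized heat snapshot of \cite{IIPY}, at time $t/4\pi^2$, of the trigonometric interpolant of $g$.

\section{Main theorems}\label{sec:main}

\subsection{Localization near a sphere}

\begin{theorem}[Gaussian localization at most times]\label{thm:loc}
Let $g\ne0$ and $\tau>0$. For all $t$ outside a set of measure at most $\tau$,
$$
\sum_{m\in Q_N}|\widehat g_t(m)|^2
\exp\left(\frac{\tau\,(|m|+R(t))\,(|m|-R(t))^2}{8\sqrt d\,N}\right)\le3\|g_t\|^2 .
$$
\end{theorem}

\subsection{The lifetime of a large Fourier ratio}

\begin{theorem}[Sharp Fourier ratio bound]\label{thm:FR}
Let $N\ge2$ and $N^{-2}\le\tau\le1$, and put
$$
\Phi_d(N,\tau)=\begin{cases}
\sqrt{\log(2+N^2\tau)/\tau},&d=1,\\
N^{d-1}/\sqrt\tau,&d\ge2.
\end{cases}
$$
For every $g\ne0$, one has $FR(g_t)^2\le C\Phi_d(N,\tau)$ outside a set of times of measure at most $\tau$. Conversely, for every $t_0\ge0$ there is a real $g$ such that $FR(g_t)^2\ge c\,\Phi_d(N,\tau)$ for all $t\in[t_0,t_0+\tau]$.
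\end{theorem}

\begin{remark}[The exceptional set is needed]
Fix $t_0>0$ and let $N$ be even. Let $\widehat g_{t_0}$ be the indicator of $\{|m|\le N/4\}\cup\{(-N/2,0,\dots,0)\}$. At time $0$ the last coefficient exceeds each of the others by a factor of at least $e^{3t_0N^2/16}$. Hence $FR(g)\to1$ as $N\to\infty$, while $FR(g_{t_0})^2\asymp N^d$. For general data, diffusion can thus raise the Fourier ratio from its minimum to the order of its maximum.
\end{remark}

\subsection{The optimal sampling budget}

\begin{definition}[Sensor number]
Let $M_d(N,\tau,\eps)$ be the least cardinality of a set $X\subset G$ for which there is a Borel map $\Psi:[0,\infty)\times\R^X\to\R^G$ such that, for every $g:G\to\R$,
$$
\big|\{t\ge0:\ \|\Psi(t,g_t|_X)-g_t\|>\eps\|g_t\|\}\big|\le\tau .
$$
\end{definition}

\begin{theorem}[Sharp sensor count]\label{thm:M}
Let $d\ge2$, let $N\ge2$ be a power of two, and let $0<\tau\le1$ and $0<\eps\le1/10$. Then
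$$
M_d(N,\tau,\eps)\asymp\min\left\{N^d,\ N^{d-1}\sqrt{\frac{\log(1/\eps)}{\tau}}\right\}.
$$
The upper bound is attained with a map $\Psi$ that does not depend on $t$. The lower bound holds for every $N\ge2$, even if the sensors are replaced by arbitrary linear functionals that vary measurably with $t$.
\end{theorem}

\begin{remark}[Quantitative comparison]
The natural unit of time on the grid is $N^{-2}$, the decay time of the highest modes. At fixed accuracy, an outage of $k\le N^2$ such units saves a factor of order $\sqrt k$ in the number of sensors. The Fourier ratio correctly predicts the dependence of the budget on $N$ and $\tau$. The dependence on accuracy, however, is $\sqrt{\log(1/\eps)}$ rather than $\eps^{-2}$.
\end{remark}

\section{Reconstruction algorithm}\label{sec:alg}

The map $\Psi$ in Theorem \ref{thm:M} returns a function that matches the readings and satisfies the inequality of Theorem \ref{thm:loc} for some radius. That theorem concerns exact readings, and we make no claim about the cost of computing $\Psi$. At the price of logarithms, the convex program used in \cite{IIPY} works for every $N$ and tolerates noise.

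\begin{corollary}[Recovery from random sensors]\label{cor:l1}
Let $d,N\ge2$, $0<\tau\le1$ and $0<\eps\le1/10$. Choose $x_1,\dots,x_n\in G$ independently and uniformly, where
$$
n\ge CN^{d-1}\sqrt{\log(N/\eps)/\tau}\,\log^3N .
$$
With probability at least $1-N^{-d}$, the following holds for every $g$ and all $t$ outside a set of measure at most $\tau$, which depends on $g$. If $\frac1n\sum_i|y_i-g_t(x_i)|^2\le\eta^2$, and $h^*$ minimizes $\|\widehat h\|_1$ subject to $\frac1n\sum_i|y_i-h(x_i)|^2\le\eta^2$, then
$$
\|h^*-g_t\|\le\eps\|g_t\|+5\eta .
$$
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{A maximal inequality in time}

\begin{lemma}[Spectral tails]\label{lem:tails}
Let $g\neq0$, $\tau>0$ and $\Lambda(t)=R(t)^2$. Let $\psi$ be continuous and strictly increasing on $[0,\infty)$. Put $A=2(\psi(dN^2/4)-\psi(0))/\tau$ and
$$
J_t(y)=\frac{y-\Lambda(t)}{A}\left(\psi\Big(\frac{y+\Lambda(t)}2\Big)-\psi(\Lambda(t))\right).
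$$
Then $\sum_m|\widehat g_t(m)|^2e^{J_t(|m|^2)/2}\le3\|g_t\|^2$ outside a set of times of measure at most $\tau$.
\end{lemma}

\begin{proof}
The function $Z(t)=\|g_t\|^2$ is log-convex on $\R$, and $\Lambda=-Z'/2Z$. Thus $\psi\circ\Lambda$ is continuous and nonincreasing, with total variation at most $A\tau/2$. Apply the rising sun lemma once in each direction. It shows that for all $t$ outside a set of measure at most $\tau$,
\begin{equation}\label{eq:lip}
|\psi(\Lambda(u))-\psi(\Lambda(t))|\le A|u-t|\qquad\text{for all }u\in\R .
\end{equation}
Fix such a $t$ and write $\Lambda=\Lambda(t)$. Let $Y=|m|^2$, where $m$ is drawn with probability $|\widehat g_t(m)|^2/Z(t)$. For real $s$,
$$
\E e^{2sY}=\frac{Z(t-s)}{Z(t)}=\exp\Big(2\int_{t-s}^t\Lambda(u)\,du\Big).
$$
Given $y\ge0$, put $y'=(y+\Lambda)/2$ and $s=(\psi(y')-\psi(\Lambda))/A$. If $y>\Lambda$, then $s>0$, and \eqref{eq:lip} gives $\Lambda(u)\le y'$ on $[t-s,t]$. If $y<\Lambda$, then $s<0$, and $\Lambda(u)\ge y'$ on $[t,t-s]$. In both cases $\E e^{2sY}\le e^{2sy'}$. Since $2s(y-y')=J_t(y)$, Markov's inequality gives
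$$
\PP(Y\ge y)\le e^{-J_t(y)}\quad(y>\Lambda),\qquad
\PP(Y\le y)\le e^{-J_t(y)}\quad(y<\Lambda).
$$
The function $J_t$ is continuous, vanishes at $\Lambda$, and is monotone on each side of $\Lambda$. Hence $\PP(J_t(Y)\ge v)\le2e^{-v}$ for $v>0$, and $\E e^{J_t(Y)/2}\le1+\int_0^\infty e^{-v/2}dv=3$.
\end{proof}

For a parameter $w\ge1$ and $0\le R\le\sqrt d\,N/2$, we write from now on
$$
\Theta=w^2N,\qquad \varphi_R(\rho)=\frac{(\rho+R)(\rho-R)^2}{\Theta}.
$$

\begin{lemma}[A lattice sum]\label{lem:count}
If $d\ge2$, then $\sum_{m\in Q_N}e^{-\varphi_R(|m|)}\lesssim N^{d-1}w$.
\end{lemma}

\begin{proof}
We may assume that $w\le N$, and then
\begin{equation}\label{eq:theta}
\Theta^{d/3}=N^{d-1}w\,(w/N)^{2d/3-1}\le N^{d-1}w .
\end{equation}
If $|m|\le R/2$ or $|m|\ge2R$, then $\varphi_R(|m|)\ge c|m|^3/\Theta$, so these terms contribute $O(\Theta^{d/3})$. If $R\le1$, only $O(1)$ terms remain. Otherwise, summing over shells of unit thickness bounds the remaining terms by $CR^{d-1}(1+\sqrt{\Theta/R})\lesssim N^{d-1}w$.
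\end{proof}

\subsection{Sampling at one scale}

In this subsection and the next, $d\ge2$, $N$ is a power of two, and $p=d+3$. Let $W\le K\le N$ be powers of two, put $L=K/W$, and define the shells
$$
S_n=\{m:\ nW\le|m|<(n+1)W\},\qquad n\ge0 .
$$

\begin{proposition}[One set for all shells]\label{prop:one}
Suppose that $L\ge L_0(d)$, and let $B\ge1$ be an integer. There are a set $X_K\subset G$ with $|X_K|\le C_BK^{d-1}W$ and a seminorm $\|f\|_K$, depending only on $f|_{X_K}$, with the following properties.

\smallskip\noindent{\rm(U)} If $\widehat f$ is supported in $S_n$, then
$$
\|f\|_K\le Ch_n\|f\|,\qquad h_n=(1+n/L)^d\min\{1,(n+1)/L\}^{p-1}.
$$

\noindent{\rm(L)} If $1\le b\le B$, and $\widehat f$ is supported in $Q_K\cap\{|m|\ge K/b\}$ and in the union of at most $b$ shells $S_n$, then
$$
\|f\|_K\ge c\,b^{-3p-1}\|f\|.
$$
The constants $c$ and $C$ do not depend on $B$.
\end{proposition}

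We first describe the aliasing classes. Let $q$ be the power of two in $(L^{1/3}/2,L^{1/3}]$. For $1\le j\le d$, fix an index $j'\ne j$ and put
$$
\Gamma_j=\Z e_j+(L/q)\Z e_{j'}+L\Z^d,\qquad \nu(k)=\nu_j(k)=\min\{1,(1+|k_j|)/L\}.
$$
The lattice $\Gamma_j$ has index $L^{d-1}/q$ in $\Z^d$. For a coset $\mathcal K$ of $\Gamma_j$, let
$$
\Omega_n=\{k\in\mathcal K\cap Q_{N/W}:\ \big||k|-n\big|\le1+\sqrt d\,\}.
$$
For a vector $z$ indexed by a subset of $\mathcal K\cap Q_{N/W}$, with Euclidean norm $|z|$, let
$$
P_z(y)=\sum_k\nu(k)z_k\,e(Wk\cdot y),\qquad y\in G.
$$
The characters in this sum are orthonormal, so $\|P_z\|_{L^2}\le|z|$.

\begin{lemma}[Curvature]\label{lem:curv}
One has $\sum_{k\in\Omega_n}\nu(k)^2\lesssim q(1+n/L)^{d+1}$. Moreover, if $L\ge L_0(d)$ and $z$ is supported in $\Omega_n\cap Q_L$, then $\|P_z\|_{L^4}\lesssim|z|$.
\end{lemma}

\begin{proof}
Consider a line parallel to $e_j$ and one of the two signs $k_j\ge0$, $k_j<0$. List the corresponding points of $\Omega_n$ in decreasing order of $|k_j|$, say $u_1>u_2>\cdots$, and assign the $\ell$-th point to layer $\ell$. The numbers $u_\ell^2$ lie in an interval of length $O(n+1)$. Since $u_1\ge u_\ell+\ell-1$, we have $(\ell-1)(u_\ell+1)\le u_1^2-u_\ell^2\lesssim n+1$. Also $u_1\lesssim n+1$. Therefore
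\begin{equation}\label{eq:layer}
\nu(k)\lesssim(1+n/L)/\ell\qquad\text{on layer }\ell .
\end{equation}
At most $Cq(1+n/L)^{d-1}$ such lines meet $\Omega_n$, and the first claim follows.

For the second claim we may assume that $n\lesssim L$. On $\mathcal K\cap Q_L$, all coordinates other than $k_j$ and $k_{j'}$ are constant. Split $\Omega_n\cap Q_L$ into pieces according to the layer and the signs of $k_j$ and $k_{j'}$. On one piece use the coordinates $(u,v)=(|k_j|,|k_{j'}|)$. Then $u^2+v^2$ lies in an interval of length $C_1L$, where $C_1=C_1(d)$. Two distinct points of the piece lie on different lines, so their values of $v$ differ by at least $L/q\ge L^{2/3}$, and their values of $v^2$ by at least $L^{4/3}$. If $L^{1/3}>C_1$, the point with larger $v$ has smaller $u$. Thus the difference of the two points has entries of opposite signs.

Suppose that $k^1+k^2=k^3+k^4$ within a piece and that $\{k^1,k^2\}\ne\{k^3,k^4\}$. In the coordinates $(u,v)$, the vectors $\xi=k^3-k^1$ and $\xi'=k^4-k^1$ are nonzero, and
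$$
2|\xi\cdot\xi'|=\big||k^1|^2+|k^2|^2-|k^3|^2-|k^4|^2\big|\le2C_1L .
$$
The two products in $\xi\cdot\xi'$ have the same sign, so $|\xi\cdot\xi'|\ge L^{4/3}$. This is a contradiction. On a piece, each coordinate ranges over at most $L/2$ consecutive integers, so a relation $k^1+k^2\equiv k^3+k^4$ modulo $N/W\ge L$ is an equality. It follows that a polynomial with frequencies in one piece has $L^4$ norm at most $2^{1/4}$ times its $L^2$ norm.

Let $z^{(\ell)}$ be the part of $z$ in layer $\ell$. By \eqref{eq:layer} and Cauchy--Schwarz,
$$
\|P_z\|_{L^4}\lesssim\sum_\ell\ell^{-1}|z^{(\ell)}|\lesssim|z|. \qedhere
$$
\end{proof}

We use Talagrand's inequality in Bousquet's form \cite{B}; see also \cite[Theorem 8.42]{FR}. Let $y_1,\dots,y_r$ be independent and identically distributed. Let $\mathcal F$ be a countable class of functions with values in $[0,U]$ and second moments at most $1$, and put $Z=\sup_{F\in\mathcal F}|\sum_i(F(y_i)-\E F)|$. Then, for $x>0$,
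\begin{equation}\label{eq:tal}
\PP(Z\ge\E Z+x)\le\exp\Big(-\frac{x^2/2}{r+2U\E Z+Ux/3}\Big).
\end{equation}

\begin{lemma}[Random shifts]\label{lem:shifts}
Let $0<\gamma\le1$ and $B\ge1$. There are points $y_1,\dots,y_r\in G$, with $r\le C_{\gamma,B}\,q$, such that
$$
\Big|\frac1r\sum_{i=1}^r|P_z(y_i)|-\|P_z\|_{L^1}\Big|\le\gamma(1+n/L)^d|z|
$$
for every $j$, every coset $\mathcal K$ of $\Gamma_j$, every set $I$ of at most $B$ nonnegative integers with $\max I=n$, and every $z$ supported in $\bigcup_{n'\in I}\Omega_{n'}$.
\end{lemma}

\begin{proof}
Take $r=Tq$ independent uniform points, where $T$ is a large integer. Fix $j$, $\mathcal K$ and $I$, and put $\theta=1+n/L$. Let $\mathcal F$ consist of the functions $|P_z|$, with $z$ in a countable dense subset of the unit ball containing $0$. By Lemma \ref{lem:curv}, we may take
$$
U=\Big(\sum_{k\in\bigcup_I\Omega_{n'}}\nu(k)^2\Big)^{1/2}\le C\sqrt{Bq}\,\theta^{(d+1)/2}.
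$$
Let $\xi_i,\xi_i'$ be independent standard Gaussians. Symmetrization, followed by the Sudakov--Fernique inequality, gives
$$
\E Z\lesssim\E\sup_z\sum_i\xi_i|P_z(y_i)|
\le\E\sup_z\sum_i\big(\xi_i\operatorname{Re}P_z(y_i)+\xi_i'\operatorname{Im}P_z(y_i)\big)\le\sqrt{2r}\,U .
$$
Put $x=\gamma r\theta^d/2$. If $T$ is large in terms of $\gamma$ and $B$, then $\E Z\le x$. By \eqref{eq:tal}, the required inequality then fails with probability at most $\exp(-c\min\{x^2/r,\,x/U\})$. Since $d\ge2$,
$$
\min\{x^2/r,\,x/U\}\ge c_{\gamma,B}\,Tq^{1/2}\theta^{1/2}\ge c'_{\gamma,B}\,T(L+n)^{1/6}.
$$
For each $n$ there are at most $d(L+n)^{d+B}$ choices of $(j,\mathcal K,I)$. The total failure probability is therefore less than $1$ when $T$ is large in terms of $d$, $\gamma$ and $B$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
Take $y_1,\dots,y_r$ from Lemma \ref{lem:shifts}, with $\gamma$ to be chosen. Since $W\Gamma_j\supset N\Z^d$, the annihilator $H_j$ of $W\Gamma_j$ is a subgroup of $G$, of order $K^{d-1}W/q$. Put
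$$
X_K=\{y_i+h+le_j/K:\ 1\le i\le r,\ 1\le j\le d,\ h\in H_j,\ 0\le l\le p\}.
$$
Then $|X_K|\le C_{\gamma,B}K^{d-1}W$. Let $\omega_j(m)=(e(m_j/K)-1)^p$, the symbol of the $p$-th difference with step $e_j/K$. For a coset $\mathcal C$ of $W\Gamma_j$, define
$$
F_{j,\mathcal C}(y)=\sum_{m\in\mathcal C\cap Q_N}\omega_j(m)\widehat f(m)e(m\cdot y),
\qquad
\|f\|_K^2=\sum_{j,\mathcal C}\Big(\frac1r\sum_{i=1}^r|F_{j,\mathcal C}(y_i)|\Big)^2 .
$$
The number $F_{j,\mathcal C}(y_i)$ is the average over $y_i+H_j$ of the $p$-th difference of $f$, taken against a character. Hence $\|f\|_K$ is a seminorm depending only on $f|_{X_K}$.

Write $\mathcal C=a+W\mathcal K$, where $a\in\{0,\dots,W-1\}^d$ and $\mathcal K$ is a coset of $\Gamma_j$. If $m=a+Wk\in S_n\cap Q_N$, then $k\in\Omega_n$ and
$$
|\omega_j(m)|\lesssim\min\{1,|m_j|/K\}^p\le\min\{1,(n+1)/L\}^{p-1}\nu(k).
$$
Moreover, $|F_{j,\mathcal C}|=|P_z|$ with $z_k=\omega_j(m)\widehat f(m)/\nu(k)$. If $\widehat f$ is supported in $S_n$, Lemma \ref{lem:shifts} gives
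$$
\frac1r\sum_i|F_{j,\mathcal C}(y_i)|\le2(1+n/L)^d|z|\lesssim h_n\|\widehat f\|_{\ell^2(\mathcal C)} .
$$
Squaring and summing proves (U).

For (L), only indices $n\lesssim L$ occur, and $m\in Q_K$ implies $k\in Q_L$. Put
$$
\Sigma_s=\Big(\sum_{j,\mathcal C}\|F_{j,\mathcal C}\|_{L^s}^2\Big)^{1/2}.
$$
On $Q_K$ we have $|e(m_j/K)-1|\ge4|m_j|/K$, so $\Sigma_2\gtrsim b^{-p}\|f\|$. Splitting $f$ into its shells and applying Lemma \ref{lem:curv} gives $\Sigma_4\lesssim b^{1/2}\|f\|$. By H\"older's inequality, first on $G$ and then in $(j,\mathcal C)$, we have $\Sigma_2\le\Sigma_1^{1/3}\Sigma_4^{2/3}$. Thus $\Sigma_1\gtrsim b^{-3p-1}\|f\|$. Finally, Lemma \ref{lem:shifts} gives $\|f\|_K\ge\Sigma_1-C\gamma\|f\|$. Taking $\gamma$ to be a small multiple of $B^{-3p-1}$ proves (L).
\end{proof}

\subsection{Combining the scales}

For $w,\beta\ge1$, let $\mathcal L(w,\beta)$ be the set of $u:G\to\R$ for which there is $R\in[0,\sqrt d\,N/2]$ with
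\begin{equation}\label{eq:class}
\sum_m|\widehat u(m)|^2e^{\beta\varphi_R(|m|)}\le3\|u\|^2 .
\end{equation}

\begin{proposition}[Approximate uniqueness]\label{prop:uniq}
There is a set $X\subset G$ with $|X|\lesssim N^{d-1}w$ such that, if $\beta\ge\beta_0(d)$ and $u_1,u_2\in\mathcal L(w,\beta)$ agree on $X$, then
$$
\|u_1-u_2\|\le Ce^{-\beta/2}(\|u_1\|+\|u_2\|).
$$
\end{proposition}

\begin{proof}
\emph{Step 1: the sensors.} Let $L_1\ge64$ satisfy $L_1^{3/2}\ge2L_0$, and let $K_0$ be the least power of two with $K_0\ge L_1\Theta^{1/3}$. Let $D\ge2$ be a power of two, to be chosen in terms of $d$, and put $B=32D$. If $DK_0\ge N$, then $N\lesssim w$ and we take $X=G$. Assume therefore that $DK_0<N$. In particular $w\le N$.

For each power of two $K\in[K_0,N]$, let $W_K\ge1$ be the least power of two with $KW_K^2\ge\Theta$. Then $W_K$ is nonincreasing in $K$, and
$$
\Theta\le KW_K^2<4\Theta,\qquad K/W_K\ge L_0 .
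$$
For $K>K_0$, let $X_K$ and $\|\cdot\|_K$ be given by Proposition \ref{prop:one} with $W=W_K$. Let $[f]_K$ be the root mean square of $f$ on the subgrid $(K^{-1}\Z/\Z)^d$. It equals $\|f\|$ when $\widehat f$ is supported in a translate of $Q_K$. At the lowest scale, define $\|\cdot\|_{K_0}=[\,\cdot\,]_{K_0}$.

Let $X$ be the union of the subgrid of spacing $1/(DK_0)$ and the sets $X_K$ for $K_0<K\le N$. By \eqref{eq:theta},
$$
|X|\le C_D\Big(\Theta^{d/3}+\sum_KK^{d-3/2}\Theta^{1/2}\Big)\le C_D'N^{d-1}w .
$$
In Steps 2--4, no constant depends on $D$.

\smallskip
\emph{Step 2: bounds across scales.} The \emph{scale} of a radius $R$ is the least power of two $K'\in[K_0,N]$ with $K'\ge8R$, or $K'=N$ if there is none. Then $R\lesssim K'$, and $R>K'/16$ if $K'>K_0$. Put $W'=W_{K'}$ and
$$
\tn f_R^2=\sum_m|\widehat f(m)|^2e^{\varphi_R(|m|)} .
$$
We claim that
\begin{align}
\|f\|_K&\lesssim(K'/K)^{d+1}\tn f_R&&(K\ge K',\ K>K_0),\label{eq:up}\\
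\|f\|_K&\lesssim(K'/K)^{d}\tn f_R&&(K_0\le K\le K'),\label{eq:down}\\
[f]_K&\lesssim\tn f_R&&(K\ge K').\label{eq:grid}
\end{align}
If $K'>K_0$, then $\varphi_R(\rho)\ge(\rho-R)^2/(4W')^2$. If $K'=K_0$, then $W'\gtrsim\Theta^{1/3}$ and $\varphi_R(\rho)\ge|\rho-R|^3/\Theta$. In either case,
\begin{equation}\label{eq:lin}
\varphi_R(\rho)\ge c|\rho-R|/W'-1 .
\end{equation}

Let $K>K_0$ and $W=W_K$, and let $s_nW'$ be the distance from $R$ to $[nW,(n+1)W]$. Property (U), Cauchy--Schwarz and \eqref{eq:lin} give
$$
\|f\|_K^2\lesssim\tn f_R^2\sum_nh_n^2e^{-cs_n}.
$$
Each unit interval contains $O(1+W'/W)$ of the numbers $s_n$, and $nW\lesssim K'(1+s_n)$. If $K\ge K'$, then $W\le W'\le K'$ and $W'/W\le2(K/K')^{1/2}$, so
$$
h_n\lesssim(1+s_n)^{d+p}(K'/K)^{p-1}.
$$
The sum is then $O((K'/K)^{2p-5/2})$, which gives \eqref{eq:up} because $p=d+3$. If $K\le K'$, then $W\ge W'$ and $h_n\lesssim(1+s_n)^d(K'/K)^d$. This gives \eqref{eq:down} for $K>K_0$.

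For the subgrids, tile the frequencies by the cubes $Q_K+Kz$, $z\in\Z^d$. On such a cube, \eqref{eq:lin} gives $\varphi_R(|m|)\ge cK|z|/K'-C$. The triangle inequality and Cauchy--Schwarz yield $[f]_K\lesssim(1+K'/K)^{d/2}\tn f_R$. This proves \eqref{eq:grid} and the case $K=K_0$ of \eqref{eq:down}.

\smallskip
\emph{Step 3: core and tail.} Suppose that $u$ satisfies \eqref{eq:class}, and let $K'$ be the scale of $R$. Write $u=u^\circ+u^\sharp$, where the core $u^\circ$ carries the frequencies with $\varphi_R(|m|)\le1$. With $\zeta=3e^{-\beta/2}$,
\begin{equation}\label{eq:tail}
\tn u_R\le\sqrt3\,\|u\|,\qquad\|u^\sharp\|\le\tn{u^\sharp}_R\le\zeta\|u\| .
\end{equation}
Frequencies of the core satisfy $\big||m|-R\big|\le\Theta^{1/3}\le K_0/64$, so they lie in $Q_{K'}$. If $K'>K_0$, they also satisfy
\begin{equation}\label{eq:core}
|m|\ge K'/32,\qquad\big||m|-R\big|\le4W' .
\end{equation}
Consequently $\|u^\circ\|_{K'}\gtrsim\|u^\circ\|$. This follows from (L) with $b=32$ if $K'>K_0$, and is an equality if $K'=K_0$. Subtracting the tail by means of \eqref{eq:down} and \eqref{eq:tail}, we obtain, for $\beta\ge\beta_0(d)$,
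\begin{equation}\label{eq:low}
\|u\|_{K'}\gtrsim\|u\| .
\end{equation}

\smallskip
\emph{Step 4: distant scales.} Let $u_1$ and $u_2$ agree on $X$ and have scales $K_1\le K_2$. Suppose that $K_2\ge DK_1$. By \eqref{eq:low}, \eqref{eq:up}, \eqref{eq:down} and \eqref{eq:tail},
\begin{align*}
\|u_2\|&\lesssim\|u_2\|_{K_2}=\|u_1\|_{K_2}\lesssim(K_1/K_2)^{d+1}\|u_1\|,\\
\|u_1\|&\lesssim\|u_1\|_{K_1}=\|u_2\|_{K_1}\lesssim(K_2/K_1)^{d}\|u_2\| .
\end{align*}
Hence $\|u_1\|\le(C/D)\|u_1\|$. We now fix $D>C$, which forces $u_1=u_2=0$.

\smallskip
\emph{Step 5: comparable scales.} Suppose that $K_2<DK_1$. If $K_1=K_0$, the frequencies of both cores lie in $Q_{DK_0}$. By \eqref{eq:grid} and \eqref{eq:tail},
$$
\|u_1^\circ-u_2^\circ\|=[u_1^\circ-u_2^\circ]_{DK_0}=[u_1^\sharp-u_2^\sharp]_{DK_0}\lesssim\zeta(\|u_1\|+\|u_2\|).
$$
If $K_1>K_0$, then by \eqref{eq:core} the frequencies of both cores lie in $Q_{K_2}\cap\{|m|\ge K_2/B\}$. Since $W_{K_1}\le2\sqrt D\,W_{K_2}$, together they meet at most $16\sqrt D+12\le B$ shells of thickness $W_{K_2}$. Property (L) with $b=B$, followed by \eqref{eq:up} and \eqref{eq:tail}, gives
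$$
\|u_1^\circ-u_2^\circ\|\lesssim\|u_1^\circ-u_2^\circ\|_{K_2}=\|u_1^\sharp-u_2^\sharp\|_{K_2}\lesssim\zeta(\|u_1\|+\|u_2\|).
$$
In both cases, adding the tails completes the proof.
\end{proof}

\subsection{A traveling shell}

The lower bounds come from one family of profiles. Let $H(y,\mu)=y\log(y/\mu)-y+\mu$, with $H(0,\mu)=\mu$. For $\kappa,R>0$ define
$$
\alpha_R(m)=\begin{cases}e^{-\kappa H(|m|^2,R^2)},&|m|<N/2,\\0,&\text{otherwise.}\end{cases}
$$

\begin{lemma}[Traveling shell]\label{lem:travel}
The function $e^{-t|m|^2}\alpha_R(m)$ is a positive multiple of $\alpha_{Re^{-t/2\kappa}}(m)$. Moreover $\alpha_R(m)\le e^{-\kappa(|m|-R)^2}$, and if $|m|<2R\le N/2$, then $\alpha_R(m)\ge e^{-9\kappa(|m|-R)^2}$.
\end{lemma}

\begin{proof}
The quantity $H(y,\mu e^{-t/\kappa})-H(y,\mu)-ty/\kappa$ does not depend on $y$, which gives the first claim. Applying $\log x\le x-1$ to $x=\sqrt{\mu/y}$ and to $x=y/\mu$ gives
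$$
(\sqrt y-\sqrt\mu)^2\le H(y,\mu)\le(y-\mu)^2/\mu .
$$
The two bounds follow.
\end{proof}

Suppose that $d\ge2$, that $N$ is large in terms of $d$, and that $0<\tau\le1$. Take $\kappa=18\tau$ and start from $R=N/4$. The radius then stays in $[N/8,N/4]$ for a time $T_0=2\kappa\log2>24\tau$. For such radii, comparing lattice points with unit cubes gives
\begin{equation}\label{eq:pts}
\#\{m:\ |m|<2R,\ \big||m|-R\big|\le s\}\gtrsim N^{d-1}\min\{N,s\}\qquad(s\ge\sqrt d).
\end{equation}
We claim that
\begin{equation}\label{eq:sigma}
\sigma_R^2:=\sum_m\alpha_R(m)^2\asymp N^{d-1}\min\{N,\tau^{-1/2}\}.
\end{equation}
For the upper bound, sum the estimate of Lemma \ref{lem:travel} over unit shells. For the lower bound, use Lemma \ref{lem:travel} and \eqref{eq:pts} with $s=\sqrt d\max\{1,\kappa^{-1/2}\}$.

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem \ref{thm:loc}]
Apply Lemma \ref{lem:tails} with $\psi(y)=\sqrt y$, so that $A=\sqrt d\,N/\tau$. With $R=R(t)$,
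$$
J_t(\rho^2)=\frac{(\rho^2-R^2)^2}{2A\big(\sqrt{(\rho^2+R^2)/2}+R\big)}\ge\frac{(\rho+R)(\rho-R)^2}{4A}. \qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:FR}]
Let $d\ge2$ and $w^2=8\sqrt d/\tau$. Outside the exceptional set of Theorem \ref{thm:loc}, Cauchy--Schwarz and Lemma \ref{lem:count} give
$$
FR(g_t)^2\le3\sum_me^{-\varphi_{R(t)}(|m|)}\lesssim N^{d-1}\tau^{-1/2}.
$$
For $d=1$, put $\ell=\log(2+N^2\tau)$ and apply Lemma \ref{lem:tails} with $\psi(y)=\log(y+1/\tau)$. Then $A\le2\ell/\tau$. If $|\rho-R|\ge\tau^{-1/2}$, then
$$
J_t(\rho^2)\ge\frac{(\rho^2-R^2)^2}{2A((\rho+R)^2+1/\tau)}\ge\frac{(\rho-R)^2}{4A}.
$$
Hence $FR(g_t)^2\le3\sum_me^{-J_t(m^2)/2}\lesssim\tau^{-1/2}+\sqrt A\lesssim\sqrt{\ell/\tau}$.

For the converse we may assume that $N$ is large, since $FR\ge1$. Choose $g$ with $\widehat g_{t_0}=\alpha_{N/4}$. It is real, because $\alpha_{N/4}$ is even. Since $0\le\alpha_R\le1$, a function whose coefficients are proportional to $\alpha_R$ satisfies
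$$
FR^2\ge\sum_m\alpha_R(m)\ge\sum_m\alpha_R(m)^2 .
$$
For $d\ge2$, the claim now follows from \eqref{eq:sigma}.

For $d=1$, take $\kappa=w^{-2}$ with $w=c_1\sqrt{\ell/\tau}$, where $c_1$ is small. If $w<1$, the bound $FR\ge1$ suffices. Otherwise, Lemma \ref{lem:travel} gives $\sum_m\alpha_R(m)\gtrsim w$ as long as $w\le R\le N/4$. The radius stays in this range for a time
$$
\frac2{w^2}\log\frac N{4w}=\frac\tau{c_1^2\ell}\log\frac{N^2\tau}{16c_1^2\ell}.
$$
Since $N^2\tau\ge1$, the last logarithm is at least $\ell/2$ when $c_1$ is small. The time is therefore at least $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:M}]
\emph{Upper bound.} The bound $N^d$ is trivial. Choose $\beta\ge\beta_0$, with $\beta\asymp\log(1/\eps)$, so that the factor $Ce^{-\beta/2}$ in Proposition \ref{prop:uniq} is at most $\eps/3$. Put $w^2=8\sqrt d\,\beta/\tau$, and let $X$ be the set given by that proposition. Then $|X|\lesssim N^{d-1}\sqrt{\log(1/\eps)/\tau}$.

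Let $\Psi(y)$ be an element $u$ of $\mathcal L(w,\beta)$ with $u|_X=y$, and let $\Psi(y)=0$ if there is none. Since $\mathcal L(w,\beta)$ is closed, the choice can be made Borel: take the lexicographically first such element of least norm. By Theorem \ref{thm:loc}, we have $g_t\in\mathcal L(w,\beta)$ outside a set of times of measure at most $\tau$. At all such times, $u=\Psi(g_t|_X)$ satisfies
$$
\|u-g_t\|\le\frac\eps3\big(2\|g_t\|+\|u-g_t\|\big),
$$
and hence $\|u-g_t\|\le\eps\|g_t\|$.

\smallskip
\emph{Lower bound.} At least one measurement is needed, since no output approximates both $g_t$ and $-g_t$ when $g\ne0$. We may therefore assume that $N$ is large. We use a Gaussian prior, as is customary in information-based complexity \cite{TWW}. Let $\{\phi_m\}_{|m|<N/2}$ be the real orthonormal system consisting of $1$ and, for each pair $\pm m\neq0$, the functions $\sqrt2\cos(2\pi m\cdot x)$ and $\sqrt2\sin(2\pi m\cdot x)$. With $\kappa=18\tau$ and independent standard Gaussians $\xi_m$, put
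$$
g=\sum_m\alpha_{N/4}(m)\,\xi_m\phi_m .
$$
Fix $t\in[0,T_0]$. Up to a deterministic factor, which we divide out, $g_t=\sum_m\alpha_R(m)\xi_m\phi_m$ for some $R\in[N/8,N/4]$.

Condition on $M$ linear measurements of $g_t$. The conditional law is Gaussian, with covariance $\mathsf C^{1/2}(I-\Pi)\mathsf C^{1/2}$, where $\mathsf C=\operatorname{diag}(\alpha_R(m)^2)$ and $\Pi$ is an orthogonal projection of rank at most $M$. Its trace is at least the sum $S$ of all but the $M$ largest of the numbers $\alpha_R(m)^2$.

Let $\mathcal E$ be the squared error of the reconstruction. Conditionally on the measurements, $\mathcal E$ is the squared norm of a possibly noncentered Gaussian vector. Its conditional moments therefore satisfy $\E\mathcal E\ge S$ and $\E\mathcal E^2\le3(\E\mathcal E)^2$. The Paley--Zygmund inequality gives $\PP(\mathcal E\ge S/2)\ge1/12$, while Markov's inequality gives $\PP(\|g_t\|^2\ge24\sigma_R^2)\le1/24$. Thus, if
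\begin{equation}\label{eq:S}
S\ge48\eps^2\sigma_R^2,
\end{equation}
the relative error at time $t$ exceeds $\eps$ with probability at least $1/24$. If \eqref{eq:S} holds for all $R\in[N/8,N/4]$, Fubini's theorem produces a $g$ for which the reconstruction fails for a time at least $T_0/24>\tau$.

It remains to verify \eqref{eq:S} when $M$ is at most a small multiple of the asserted bound. If $M\le\sigma_R^2/2$, then $S\ge\sigma_R^2/2$, because $\alpha_R\le1$. This gives \eqref{eq:S} for all $\eps\le1/10$. By \eqref{eq:sigma}, it settles the range $\eps_0\le\eps\le1/10$ for any fixed $\eps_0=\eps_0(d)>0$.

For $\eps<\eps_0$, put $s=\sqrt{\log(1/\eps)/18\kappa}$. If $\eps_0$ is small, then $s\ge\sqrt d\max\{1,\kappa^{-1/2}\}$. By Lemma \ref{lem:travel}, \eqref{eq:pts} and \eqref{eq:sigma}, the number $n$ of frequencies with $\alpha_R(m)^2\ge\eps$ satisfies
$$
n\gtrsim N^{d-1}\min\big\{N,\sqrt{\log(1/\eps)/\tau}\big\}\gtrsim\sigma_R^2 .
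$$
If $M\le n/2$, then $S\ge\eps n/2\ge c\,\eps\sigma_R^2$. This implies \eqref{eq:S} once $\eps_0\le c/48$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:l1}]
We quote the standard recovery theorem in the form \cite[Proposition 2.2]{AHIMP}. Let $1\le s\le N^d$ and $n\ge Cs\log^2(2s)\log(2N^d)$. With probability at least $1-N^{-d}$, simultaneously for all signals $f$ and all admissible noise, the minimizer satisfies
$$
\|h^*-f\|\le3s^{-1/2}\delta_s(f)+5\eta,
$$
where $\delta_s(f)$ is the $\ell^1$ distance from $\widehat f$ to the set of $s$-sparse vectors.

Take $\beta=\log(27N^d/\eps^2)$ and $w^2=8\sqrt d\,\beta/\tau$. By Lemma \ref{lem:count}, there is an integer $1\le s\le\min\{N^d,CN^{d-1}w\}$ that bounds the cardinality of $\{m\in Q_N:\varphi_R(|m|)\le1\}$ for every $R$. Outside the exceptional set of Theorem \ref{thm:loc}, the snapshot $g_t$ satisfies \eqref{eq:class}. Hence
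$$
\delta_s(g_t)\le N^{d/2}(3e^{-\beta})^{1/2}\|g_t\|=\eps\|g_t\|/3,
$$
and the corollary follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AN} S. Agmon and L. Nirenberg, \emph{Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space}, Comm. Pure Appl. Math. 20 (1967), 207--229.

\bibitem{AHIMP} N. Alberti, C. Housholder, A. Iosevich, S. J. Miller, and E. A. Palsson, \emph{Fourier ratio bounds and sensitivity to sensor placement}, arXiv:2611.19755.

\bibitem{A25} K. Aldaleh et al., \emph{The Fourier ratio and complexity of signals}, preprint, 2025.

\bibitem{AGH} A. Aldroubi, K. Gr\"ochenig, L. Huang, P. Jaming, I. Krishtal, and J. L. Romero, \emph{Sampling the flow of a bandlimited function}, arXiv:2004.14032.

\bibitem{BT} C. Bardos and L. Tartar, \emph{Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines}, Arch. Rational Mech. Anal. 50 (1973), 10--25.

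\bibitem{B} O. Bousquet, \emph{A Bennett concentration inequality and its application to suprema of empirical processes}, C. R. Math. Acad. Sci. Paris 334 (2002), 495--500.

\bibitem{BIK} W. Burstein, A. Iosevich, and B. Krause, \emph{Fourier ratio and restricted isometry via entropic descent}, arXiv:2609.22568.

\bibitem{DT} F. Dai and V. Temlyakov, \emph{Universal sampling discretization}, arXiv:2107.11476.

\bibitem{FS} C. Foias and J.-C. Saut, \emph{Asymptotic behavior, as $t\to+\infty$, of solutions of Navier--Stokes equations and nonlinear spectral manifolds}, Indiana Univ. Math. J. 33 (1984), 459--477.

\bibitem{FR} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.

\bibitem{HT} A. Hassell and T. Tao, \emph{Upper and lower bounds for normal derivatives of Dirichlet eigenfunctions}, Math. Res. Lett. 9 (2002), 289--305.

\bibitem{IIPY} A. Iosevich, J. Iosevich, E. Palsson, and A. Yavicoli, \emph{PDE propagation, sampling, and the Fourier ratio}, arXiv:2603.07851.

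\bibitem{IPY} A. Iosevich, E. Palsson, and A. Yavicoli, \emph{Discretization, sampling, and the Fourier ratio}, arXiv:2601.17493.

\bibitem{NOU} S. Nitzan, A. Olevskii, and A. Ulanovskii, \emph{Exponential frames on unbounded sets}, Proc. Amer. Math. Soc. 144 (2016), 109--118.

\bibitem{T} V. N. Temlyakov, \emph{Universal discretization}, arXiv:1708.08544.

\bibitem{TWW} J. F. Traub, G. W. Wasilkowski, and H. Wo\'zniakowski, \emph{Information-Based Complexity}, Academic Press, 1988.

\bibitem{VB} R. Venkataramani and Y. Bresler, \emph{Perfect reconstruction formulas and bounds on aliasing error in sub-Nyquist nonuniform sampling of multiband signals}, IEEE Trans. Inform. Theory 46 (2000), 2173--2183.

\bibitem{Z} A. Zygmund, \emph{On Fourier coefficients and transforms of functions of two variables}, Studia Math. 50 (1974), 189--201.

\end{thebibliography}

\end{document}
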